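\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\UU}{\mathscr U}
\newcommand{\GG}{\mathbb G_n}
\newcommand{\bv}{\mathrm{BV}}

\begin{document}
\title{A short proof of the oracle property for the partially linear single-index varying-coefficient model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the oracle property, stated by Han, Xue and Xie (2024), of the SCAD-penalized spline estimator in the partially linear single-index varying-coefficient model. The least-squares gradient is linearized once, around the spline fit that uses the true regression parameters. Consistency, sparsity and asymptotic normality follow by evaluating this expansion in three directions. Fourth moments of the covariates and a second moment of the error suffice, and the oracle property holds for every local minimizer that converges at the nonparametric rate.

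\medskip\noindent
\textbf{Keywords:} Single-index varying-coefficient model; Oracle property; SCAD; B-spline.

\noindent
\textbf{MSC(2010):} Primary 62G05; Secondary 62G20.
\end{abstract}

\section{Introduction}

In the partially linear single-index varying-coefficient model, the data are $n$ independent copies of $(Y,U,X,Z)$, where
\begin{equation}\label{model}
Y=\theta^\top U+g(\beta^\top X)^\top Z+\varepsilon .
\end{equation}
The covariates $U$, $X$, $Z$ have fixed dimensions $d$, $p$, $q$. The error is independent of them, with mean zero and variance $\sigma^2<\infty$. The unknowns are the vector $\theta$, the unit vector $\beta$ with $\beta_1>0$, and the functions $g=(g_1,\ldots,g_q)^\top$.

Fan and Li (2001) \cite{FL} introduced the SCAD penalty and proved its oracle property in parametric models. Such results are known for several special cases of (\ref{model}). Zhao and Xue (2009) \cite{ZX} treated $p=1$, Liang et al.\ (2010) \cite{LLLT} treated $Z=1$, and Feng and Xue (2013) \cite{FX} treated $\theta=0$. The theorem for the full model is due to Han, Xue and Xie (2024) \cite{HXX}. They use separate expansions for the rate, for sparsity and for normality. The last of these eliminates the spline coefficients from three coupled estimating equations, splits the result into about twenty terms, and uses four matrix limits that rest on an earlier paper.

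In this paper, one expansion serves all three purposes. Its centre is the ordinary spline fit of $g$ computed with the true $\beta$, $\theta$ and the true set of relevant variables. The residual of this fit is exactly orthogonal to the relevant spline directions. Consequently the whole penalized estimator, including its nonparametric part, lies within $O_p(n^{-1/2})$ of the centre. We test the first-order condition in the direction of the centre to get this bound, in the irrelevant coordinates to get sparsity, and in the least favourable direction to get normality. No Hessian of the criterion and no profiling are needed.

The individual tools are known. Testing a stationary point against the direction to a reference point is the method of Loh and Wainwright (2015) \cite{LW}, and comparison with an infeasible fit appears in Kim et al.\ (2008) \cite{KCO}. The bound on the inverse of a band matrix goes back to Demko (1977) \cite{De}; for pointwise bounds on spline regression see Huang (2003) \cite{Hu}. Least favourable directions and Donsker classes are used for index-type models by Ding and Nan (2011) \cite{DN} and by Kuchibhotla and Patra (2020) \cite{KP}. None of these results is assumed here. We quote only the basic properties of B-splines and the Donsker theorem for half-spaces.

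Section 2 defines the estimator and states the theorems. Section 3 gives an example that explains a hypothesis of the consistency theorem. The conditions and proofs are in the Appendix.

\section{Oracle property via SCAD penalty}

A subscript $0$ marks true values. Let $T=\beta_0^\top X$, with range $\UU$. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the $L^2(\UU)$ norm of a function. Let $\mathcal S_n$ be the space of splines of order $M+1$ on $\UU$ with $K$ simple interior knots, and let $B=(B_1,\ldots,B_{K+M+1})^\top$ be its B-spline basis. In case an index $\beta^\top X$ falls outside $\UU$, splines are continued along their tangent lines at the two ends.

As in Yu and Ruppert (2002) \cite{YR}, write $\beta=\beta(\phi)=(\sqrt{1-\|\phi\|^2},\phi^\top)^\top$ for $\|\phi\|<1$, and let $J_\phi$ be the Jacobian of this map. The SCAD penalty is given by $p_\lambda(0)=0$ and $p_\lambda'(u)=\min\{\lambda,(a\lambda-u)_+/(a-1)\}$ for $u\ge0$, where $a>2$. It equals $\lambda u$ on $[0,\lambda]$ and is constant on $[a\lambda,\infty)$. For $g\in\mathcal S_n^q$, the criterion of \cite{HXX} is
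\begin{align}
Q(\phi,\theta,g)={}&\sum_{i=1}^n\{Y_i-\theta^\top U_i-g(\beta^\top X_i)^\top Z_i\}^2+n\sum_{l=1}^{p-1}p_{\lambda_{1l}}(|\phi_l|)\nonumber\\
&+n\sum_{l=1}^{d}p_{\lambda_{2l}}(|\theta_l|)+n\sum_{k=1}^{q}p_{\lambda_{3k}}(\|g_k\|).
\end{align}
Let $\lambda_{\max}$ and $\lambda_{\min}$ be the largest and smallest tuning parameters, and put $\delta=n^{-r/(2r+1)}$, where $r\ge2$ is the smoothness of $g_0$.

Suppose that the nonzero components of $\beta_0$, $\theta_0$ and $g_0$ are the first $s$, $w$ and $v$, respectively. We call these components, and the first $s-1$ components of $\phi$, \emph{relevant}. A star denotes the relevant subvector of a parameter or of the matching covariate. Define
\begin{gather*}
V=\{g_0'(T)^\top Z\}J_{\phi_0}^\top X,\qquad S=(V^\top,U^\top)^\top,\qquad S^*=(V^{*\top},U^{*\top})^\top,\\
D(u)=E(Z^*Z^{*\top}\mid T=u),\qquad G(u)=E(S^*Z^{*\top}\mid T=u),\\
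\Sigma=E(S^*S^{*\top})-E\{G(T)D(T)^{-1}G(T)^\top\}.
\end{gather*}
Here $V^*=\{g_0'(T)^\top Z\}J_{\phi_0^*}^\top X^*$ consists of the first $s-1$ entries of $V$. The matrix $G$ stacks the matrices $C_1$ and $C_2$ of \cite{HXX}, and $\Sigma$ is the same matrix as there.

\begin{theorem}\label{th1}
Assume {\rm(C1)--(C5)} of the Appendix, $\lambda_{\max}\to0$, and one of the following:
\begin{itemize}
\item[\rm(a)] $\lambda_{\min}/\delta\to\infty$;
\item[\rm(b)] {\rm(C5)} also holds with $(S,Z)$ in place of $(S^*,Z^*)$.
\end{itemize}
Then, with probability tending to one, $Q$ has a local minimizer $(\hat\phi,\hat\theta,\hat g)$, which can be chosen so that, with $\hat\beta=\beta(\hat\phi)$,
\begin{equation}\label{rate}
\|\hat\beta-\beta_0\|+\|\hat\theta-\theta_0\|+\|\hat g-g_0\|=O_p(\delta).
\end{equation}
\end{theorem}

The next two theorems form the oracle property.

\begin{theorem}\label{th2}
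Assume {\rm(C1)--(C5)}, $\lambda_{\max}\to0$ and $\lambda_{\min}/\delta\to\infty$. Take any sequence of local minimizers of $Q$ satisfying {\rm(\ref{rate})}. With probability tending to one,
\[
\hat\beta_l=0\quad(l>s),\qquad \hat\theta_l=0\quad(l>w),\qquad \hat g_k\equiv0\quad(k>v).
\]
\end{theorem}

\begin{theorem}\label{th3}
In the setting of Theorem \ref{th2}, with $\widetilde J=\operatorname{diag}(J_{\phi_0^*},I_w)$,
\[
\sqrt n\begin{pmatrix}\hat\beta^*-\beta_0^*\\ \hat\theta^*-\theta_0^*\end{pmatrix}
\longrightarrow N\bigl(0,\sigma^2\widetilde J\,\Sigma^{-1}\widetilde J^\top\bigr)\quad\text{in distribution}.
\]
\end{theorem}

\begin{remark}
Theorems \ref{th1}(a), \ref{th2} and \ref{th3} give the full oracle theorem of \cite{HXX}, under the same tuning conditions. The estimator constructed there is also a local minimizer. The preliminary Theorem 1 of \cite{HXX} is stated without (a) or (b), and in that form it is false; see Section 3. Its rate has an extra term $a_n$, the largest slope of the penalty at a relevant true component. This term is zero for large $n$ when $\lambda_{\max}\to0$. We do not consider tuning parameters that fail to tend to zero.
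\end{remark}

\section{An example}

Let $p=1$. Take independent variables $X$, $\iota$, $N$, $\varepsilon$, where $X$ is uniform on $[0,1]$, $\iota$ is Bernoulli$(1/2)$, and $N$, $\varepsilon$ are standard normal. Set $U=\iota N$, $Z=(\iota,(1-\iota)X)^\top$, $\theta_0=1$ and $g_0=(1,0)^\top$. Use $K\asymp n^{1/(2r+1)}$ equally spaced knots, and let every tuning parameter be $1/n$. All the regularity conditions of \cite{HXX} hold, and $a_n=0$ for large $n$.

At any local minimizer, perturbing $\hat g_2$ by a multiple of $B_1$ gives
\[
\Bigl|\frac1n\sum_i\varepsilon_iB_1(X_i)Z_{i2}\Bigr|\le\|\hat g_2\|_\infty\,\frac1n\sum_iB_1(X_i)Z_{i2}^2+\frac1n .
\]
The average on the left is conditionally normal, with standard deviation of exact order $K^{-3/2}n^{-1/2}\gg1/n$. The average on the right is $O_p(K^{-3})$, and $\|\hat g_2\|_\infty\le C\sqrt K\|\hat g_2\|$ by (\ref{inv}) below. Thus $\|\hat g_2\|$ is at least of order $Kn^{-1/2}\asymp\sqrt K\delta$ in probability, and (\ref{rate}) fails.

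\section*{Appendix. Proof of theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We work under the following conditions.

\medskip
(C1)\quad $X$ is bounded, $\UU$ is a compact interval, and $T$ has a density bounded away from $0$ and $\infty$ on $\UU$.

(C2)\quad $g_0$ has $r\ge2$ continuous derivatives on $\UU$.

(C3)\quad $E\|U\|^4+E\|Z\|^4<\infty$.

(C4)\quad The ratio of the longest to the shortest knot interval is bounded, $K\asymp n^{1/(2r+1)}$, and $M+1\ge r$.

(C5)\quad $D$ and $G$ are Lipschitz on $\UU$, each $D(u)$ is positive definite, and $\Sigma$ is invertible.

\begin{remark}
These are the conditions of \cite{HXX}, with the sixth moments weakened and the unused assumptions omitted. We have made explicit some conventions left tacit there: independent sampling, fixed dimensions, an interval $\UU$, and the last two parts of (C4). That paper prints $K=O_p(n^{1/(2r+1)})$ and does not specify $M$, but its proofs use a spline approximation error $O(K^{-r})=O(\delta)$, which is what (C4) provides.
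\end{remark}

Let $P_n$ denote the sample average, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ the inner product and norm of $L^2(P_n)$, and $\GG=\sqrt n(P_n-E)$. The letter $C$ stands for constants free of $n$. Since $r\ge2$,
\begin{equation}\label{orders}
\delta\asymp K^{-r}\asymp\sqrt{K/n},\qquad K^{3/2}\delta\asymp K^2n^{-1/2}=O(K^{-1/2}).
\end{equation}
Put $A=GD^{-1}$, which is Lipschitz, and $\tilde S=S^*-A(T)Z^*$. Then
\begin{equation}\label{orth}
E(\tilde SZ^{*\top}\mid T)=0,\qquad E(\tilde S\tilde S^\top)=E(\tilde SS^{*\top})=\Sigma .
\end{equation}

We use the following facts from Schumaker (1981) \cite[Chapters 4 and 6]{Sc}. The $B_j$ are nonnegative and sum to one, each is supported on at most $M+1$ consecutive knot intervals, and $\|\sqrt K B^\top c\|\asymp\|c\|$. There are splines $\bar g$ and $\bar A$ with $\|\bar g-g_0\|_\infty\le CK^{-r}$ and $\|\bar A-A\|_\infty\le C/K$. We take $\bar g_k=0$ for $k>v$.

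Let $\|\psi\|_{\bv}$ be the supremum norm plus the total variation of $\psi$ on $\UU$. Derivatives of splines are taken from the right. For $h\in\mathcal S_n$,
\begin{gather}
\|h\|_\infty\le CK^{1/2}\|h\|,\qquad \|h'\|_\infty\le CK^{3/2}\|h\|,\qquad \|h'\|_{\bv}\le CK^2\|h\|,\label{inv}\\
\|\bar g'-g_0'\|_\infty\le C/K,\qquad\|\bar g'\|_{\bv}\le C.\label{app}
\end{gather}
Indeed, by scaling, a polynomial $f$ of degree at most $M$ on a knot interval $I$ satisfies $\sup_I|f'|+\int_I|f''|\le CK\sup_I|f|\le CK^{3/2}\|f\|_{L^2(I)}$. For (\ref{inv}) apply this to $h$. For (\ref{app}) apply it to $\bar g_k$ minus a tangent line of $g_{k,0}$, a difference that is $O(K^{-2})$ on $I$. The variation bounds follow by summing over $I$.

Write a parameter as $\xi=(\eta,g)$ with $\eta=(\phi^\top,\theta^\top)^\top$, and its regression function as $m_\xi=\theta^\top U+g(\beta^\top X)^\top Z$. For a direction $\Delta=(t,h)\in\mathbb R^{p-1+d}\times\mathcal S_n^q$, put
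\[
\|\Delta\|^2=\|t\|^2+\|h\|^2,\qquad \ell\Delta=t^\top S+h(T)^\top Z .
\]
Let $\Delta^\circ$ be $\Delta$ with its relevant components set to zero, and call $\Delta$ \emph{sparse} if $\Delta^\circ=0$. Throughout, the factors $O_p(\cdot)$ and $o_p(\cdot)$ are uniform in $\xi$ and $\Delta$.

\begin{lemma}\label{l1}
Let $\zeta$ be a square-integrable function of one observation. Consider right-continuous functions $\psi$ of bounded variation on $\UU$, continued by constants outside $\UU$.

{\rm(i)} $|\GG\zeta\psi(b^\top X)|\le O_p(1)\|\psi\|_{\bv}$, uniformly in $\psi$ and $b\in\mathbb R^p$.

{\rm(ii)} Let $\psi$ be fixed and $\psi_n$ random, with $\|\psi_n\|_{\bv}=O_p(1)$ and $\|\psi_n-\psi\|_\infty=o_p(1)$. Then $\GG\zeta\{\psi_n(b^\top X)-\psi(T)\}=o_p(1)$, uniformly over $\|b-\beta_0\|\le C\delta$.
\end{lemma}

\begin{proof}
The functions $\zeta1(b^\top X\ge c)$ form a VC-subgraph class with a square-integrable envelope, hence a Donsker class \cite[Sections 2.5 and 2.6]{VW}. So the process $H_n(b,c)=\GG\zeta1(b^\top X\ge c)$ is uniformly $O_p(1)$ and asymptotically equicontinuous for the $L^2$ distance between these functions. With $\UU=[u_0,u_1]$,
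\[
\GG\zeta\psi(b^\top X)=\psi(u_0)\GG\zeta+\int_{(u_0,u_1]}H_n(b,c)\,d\psi(c),
\]
which proves (i). For (ii), cut $(u_0,u_1]$ into $N$ equal intervals $(c_{j-1},c_j]$. In the integrals for both $\psi_n$ and $\psi$, replace the integrand on the $j$th interval by $H_n(\beta_0,c_j)$. The corresponding indicators differ only if $|T-c_j|\le C(N^{-1}+\delta)$. By (C1) and equicontinuity, the error tends to zero in probability as $n\to\infty$ and then $N\to\infty$. After the replacement, the two expressions differ by at most $NO_p(1)\|\psi_n-\psi\|_\infty$, which is $o_p(1)$ for fixed $N$.
\end{proof}

\begin{lemma}\label{l2}
For sparse directions, $E(\ell\Delta)^2\asymp\|\Delta\|^2$ and
\begin{equation}\label{gram}
\langle\ell\Delta_1,\ell\Delta_2\rangle_n=E(\ell\Delta_1\,\ell\Delta_2)+o_p(1)\|\Delta_1\|\|\Delta_2\|.
\end{equation}
For all directions,
\begin{equation}\label{norms}
\|\ell\Delta\|_n\le O_p(\sqrt K)\|\Delta\|,\qquad
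\|\Delta\|\le O_p(1)\bigl(\|\ell\Delta\|_n+\sqrt K\|\Delta^\circ\|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For sparse $\Delta$, (\ref{orth}), (C1) and (C5) give
\[
E(\ell\Delta)^2\asymp t^{*\top}\Sigma t^*+\|h^*+A^\top t^*\|^2\asymp\|\Delta\|^2 .
\]
Let $W=\sqrt KB(T)\otimes Z^*$ and $F=(S^{*\top},W^\top)^\top$. The squared Frobenius norm of $(P_n-E)FF^\top$ has mean at most $E\|F\|^4/n\le CK^2/n\to0$. This proves (\ref{gram}). The first bound in (\ref{norms}) follows from (\ref{inv}). For the second, apply the sparse case to $\Delta-\Delta^\circ$ and the first bound to $\Delta^\circ$.
\end{proof}

We now define the centre. Let $\tilde g$ minimize $\|Y-\theta_0^\top U-g(T)^\top Z\|_n$ over $g\in\mathcal S_n^q$ with $g_k=0$ for $k>v$. Put
\[
\tilde\xi=(\eta_0,\tilde g),\qquad e=Y-m_{\tilde\xi},\qquad
\omega(u)=\sup_{|u'-u|\le1/K}\|\tilde g'(u')-g_0'(u)\| .
\]

\begin{lemma}\label{l3}
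{\rm(i)} $\|\tilde g-g_0\|$ and $\|e-\varepsilon\|_n$ are $O_p(\delta)$. Moreover,
\[
\|\tilde g'-g_0'\|_\infty=o_p(1),\qquad\|\tilde g'\|_{\bv}=O_p(1),\qquad\|\omega(T)Z\|_n=O_p(1/K).
\]

{\rm(ii)} $\langle e,\ell\Delta\rangle_n=t^{*\top}\{P_n\varepsilon\tilde S+o_p(n^{-1/2})\}+O_p(\delta)\|\Delta^\circ\|$.
\end{lemma}

\begin{proof}
(i) Let $\Phi=P_nWW^\top$. By Lemma \ref{l2}, we may work on an event, determined by the covariates, on which the eigenvalues of $\Phi$ lie in $[\kappa,1/\kappa]$ for a constant $\kappa\in(0,1)$. The coefficient vector of $\tilde g^*-\bar g^*$ in the basis $\sqrt KB$ is
\[
\Phi^{-1}P_nW\varepsilon+\Phi^{-1}P_n\{W\,(g_0-\bar g)(T)^\top Z\}.
\]
Given the covariates, the first term has covariance $\sigma^2\Phi^{-1}/n$. For the second, write $\Phi^{-1}=\kappa\sum_{j\ge0}(I-\kappa\Phi)^j$. As $\Phi$ is banded, the $j$th power has at most $C(j+1)$ nonzero entries per row, each of size at most $(1-\kappa^2)^j$. So $\Phi^{-1}$ has bounded absolute row sums. Because the B-splines sum to one, $KP_nB_j(T)\|Z^*\|^2$ is a sum of boundedly many entries of $\Phi$, and is thus bounded. Hence every entry of the second term is at most $C\delta/\sqrt K\le Cn^{-1/2}$ in size.

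Every coefficient therefore has conditional second moment at most $C/n$, and $\|\tilde g-\bar g\|=O_p(\delta)$. Only boundedly many $B_j$ are nonzero within $1/K$ of a given $u\in\UU$. With $E_c$ denoting expectation given the covariates, it follows that
\[
E_c\|\tilde g(u)-g_0(u)\|^2\le C\delta^2,\qquad E_c\,\omega(u)^2\le C(K^{-2}+K^3/n)\le CK^{-2}.
\]
Take $u=T_i$, multiply by $\|Z_i\|^2$ and average. This gives the bound on $\omega$, and
\begin{equation}\label{weighted}
P_n\bigl\{\|\tilde g(T)-g_0(T)\|^2\|Z\|^2\bigr\}=O_p(\delta^2).
\end{equation}
Since $e-\varepsilon=(g_0-\tilde g)(T)^\top Z$, the remaining claims follow from (\ref{weighted}), (\ref{orders}), (\ref{inv}) and (\ref{app}).

(ii) We treat the components of $\Delta$ in turn. The relevant $h_k$ contribute zero, by the normal equations for $\tilde g$. The same equations give $P_ne\bar A(T)Z^*=0$, so the coefficient of $t^*$ is
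\[
P_neS^*=P_n\varepsilon\tilde S+P_n\tilde SZ^{*\top}(g_0^*-\tilde g^*)(T)+P_ne(A-\bar A)(T)Z^* .
\]
The second term is $o_p(n^{-1/2})$ by (\ref{orth}) and Lemma \ref{l1}(i), since $\|\tilde g-g_0\|_{\bv}=o_p(1)$. Splitting $e=\varepsilon+(e-\varepsilon)$ shows that the third is $O_p(n^{-1/2}/K+\delta/K)=o_p(n^{-1/2})$. The same splitting gives $P_neS=O_p(\delta)$, which covers the irrelevant part of $t$.

Finally let $k>v$. Since $E\|P_n\varepsilon Z_k\sqrt KB(T)\|^2\le CK/n$, we have $|P_n\varepsilon h_k(T)Z_k|\le O_p(\delta)\|h_k\|$. For the rest, use Cauchy--Schwarz with $h_k$ paired with $Z^*$ rather than with $Z_k$:
\[
|P_n(e-\varepsilon)h_k(T)Z_k|\le\bigl\|(\tilde g-g_0)(T)Z_k\bigr\|_n\,\bigl\|h_k(T)Z^*\bigr\|_n\le O_p(\delta)\|h_k\|,
\]
by (\ref{weighted}) and the sparse case of Lemma \ref{l2}.
\end{proof}

The last lemma is the expansion behind all three theorems. Let $L(\xi)=\frac12\|Y-m_\xi\|_n^2$, and let $\partial_\Delta$ be the one-sided derivative
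\[
\partial_\Delta L(\xi)=\lim_{\tau\downarrow0}\tau^{-1}\{L(\xi)-L(\xi-\tau\Delta)\}.
\]
At a local minimizer of $Q$ we have $\partial_\Delta Q\le0$ for every $\Delta$. Put
\[
x=\|\ell(\xi-\tilde\xi)\|_n,\qquad y=\|\xi^\circ\|,\qquad z=\|\xi-\tilde\xi\|,\qquad \mathcal B_R=\{\xi:z\le R\delta\}.
\]

\begin{lemma}\label{l4}
For fixed $R$, all $\xi\in\mathcal B_R$ and all $\Delta$,
\begin{multline*}
\bigl|\partial_\Delta L(\xi)-\langle\ell(\xi-\tilde\xi)-e,\ell\Delta\rangle_n\bigr|\\
\le O_p(K^{-1/2})\bigl\{z\|\ell\Delta\|_n+(x+z)\|\Delta\|\bigr\}+o_p(n^{-1/2})\|\Delta\|.
\end{multline*}
\end{lemma}

\begin{proof}
First let $M\ge2$, so that the splines are continuously differentiable. Let $t_\phi$ be the $\phi$-part of $t$. The chain rule gives $\partial_\Delta m_\xi=\ell\Delta+\rho$, where $\rho=\rho_1+\rho_2$ and
\begin{align*}
\rho_1={}&\{h(\beta^\top X)-h(T)\}^\top Z+(g'-\tilde g')(\beta^\top X)^\top Z\,X^\top J_\phi t_\phi\\
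&+g_0'(T)^\top Z\,X^\top(J_\phi-J_{\phi_0})t_\phi,\\
\rho_2={}&\{\tilde g'(\beta^\top X)-g_0'(T)\}^\top Z\,X^\top J_\phi t_\phi .
\end{align*}
We have $\|\beta-\beta_0\|+\|J_\phi-J_{\phi_0}\|\le Cz$. Also, $h(\beta^\top X)-h(T)$ is the average of $h'(b^\top X)X^\top(\beta-\beta_0)$ over $b$ in the segment from $\beta_0$ to $\beta$. By (\ref{inv}), $\rho_1$ is therefore an average of sums of boundedly many terms $Z_kX_l\psi(b^\top X)$, with $\|\psi\|_\infty\le CK^{3/2}z\|\Delta\|$ and $\|\psi\|_{\bv}\le CK^2z\|\Delta\|$. Lemma \ref{l1}(i) with $\zeta=\varepsilon Z_kX_l$ gives
\[
\|\rho_1\|_n\le O_p(K^{3/2})z\|\Delta\|,\qquad|P_n\varepsilon\rho_1|\le O_p(K^2n^{-1/2})z\|\Delta\|.
\]
Since $|\beta^\top X-T|\le1/K$ for large $n$, Lemmas \ref{l3}(i) and \ref{l1}(ii) give
\[
\|\rho_2\|_n\le O_p(1/K)\|\Delta\|,\qquad|P_n\varepsilon\rho_2|\le o_p(n^{-1/2})\|\Delta\|.
\]
Using $\|e-\varepsilon\|_n=O_p(\delta)$ and (\ref{orders}), we obtain
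\begin{equation}\label{rho}
\|\rho\|_n\le O_p(K^{-1/2})\|\Delta\|,\qquad
|\langle e,\rho\rangle_n|\le\{O_p(K^{-1/2})z+o_p(n^{-1/2})\}\|\Delta\|.
\end{equation}
Integrating the first bound from $\tilde\xi$ to $\xi$ shows that $m_\xi-Y=\ell(\xi-\tilde\xi)-e+\mu$ with $\|\mu\|_n\le O_p(K^{-1/2})z$. Hence
\[
\partial_\Delta L(\xi)=\langle\ell(\xi-\tilde\xi)-e+\mu,\ \ell\Delta+\rho\rangle_n,
\]
and the claim follows from (\ref{rho}) and Cauchy--Schwarz.

Now let $M=1$. Along a segment of parameters each $\beta^\top X_i$ is analytic, so it is constant or meets the knots finitely often. The chain rule, and with it the argument above, thus holds at all but finitely many points of any segment in $\mathcal B_{R+1}$. Average the bound over the segment from $\xi-\tau\Delta$ to $\xi$ and let $\tau\downarrow0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
With probability tending to one, every relevant component has norm greater than $a\lambda_{\max}$ throughout $\mathcal B_{R+1}$, so its penalty is constant there. Let $\xi\in\mathcal B_R$ be a local minimizer of $Q$ or a minimizer of $Q$ over $\mathcal B_R$. Take $\Delta=\xi-\tilde\xi$. In either case $\partial_\Delta Q(\xi)\le0$.

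Passing to $\xi-\tau\Delta$ multiplies each irrelevant component $\xi_j$ by $1-\tau$. Writing $\lambda_j$ for its tuning parameter, we get
\begin{equation}\label{foc}
\partial_\Delta L(\xi)+\tfrac12\pi(\xi)\le0,\qquad
\pi(\xi)=\sum_{j\ \mathrm{irrelevant}}p'_{\lambda_j}(\|\xi_j\|)\,\|\xi_j\|\ge0 .
\end{equation}
Insert Lemmas \ref{l4} and \ref{l3}(ii). Since $K^{-1/2}z=O(n^{-1/2})$ and $P_n\varepsilon\tilde S=O_p(n^{-1/2})$,
\begin{equation}\label{basic}
x^2+\tfrac12\pi(\xi)\le O_p(n^{-1/2})(x+z)+O_p(\delta)\,y .
\end{equation}

(a) For large $n$ we have $R\delta<\lambda_{\min}$, so $\pi(\xi)\ge\lambda_{\min}y$. By (\ref{norms}), $z\le O_p(1)(x+\sqrt Ky)$. Since $\sqrt{K/n}\asymp\delta=o(\lambda_{\min})$, the terms in $y$ on the right of (\ref{basic}) are absorbed with probability tending to one, leaving
\[
x^2+\tfrac14\lambda_{\min}y\le O_p(n^{-1/2})\,x .
\]
Thus $x=O_p(n^{-1/2})$, and $\sqrt Ky=O_p\{\sqrt K/(n\lambda_{\min})\}=o_p(n^{-1/2})$. Therefore
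\begin{equation}\label{close}
x+z=O_p(n^{-1/2}).
\end{equation}
As $n^{-1/2}=o(\delta)$, a minimizer of $Q$ over the compact ball $\mathcal B_1$ is interior with probability tending to one. It is then a local minimizer, and it satisfies (\ref{rate}) by Lemma \ref{l3}(i).

(b) The proof of the sparse case of Lemma \ref{l2} now applies to all directions, so $y\le z\le O_p(1)x$. Then (\ref{basic}) gives $z\le O_p(\delta)+O_p(n^{-1/2})$. The first term comes from Lemmas \ref{l2} and \ref{l3}(ii) and does not depend on $R$. So, for large $R$ and then large $n$, the minimizers over $\mathcal B_R$ are interior with probability arbitrarily close to one. Choose such a minimizer with the least positive integer $R$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
By (\ref{rate}) and Lemma \ref{l3}(i), $\hat\xi$ lies in $\mathcal B_R$ with probability arbitrarily close to one when $R$ is large. So (\ref{close}) holds at $\xi=\hat\xi$. Take $\Delta=\hat\xi^\circ$. This direction rescales the irrelevant components in the same way as before, so (\ref{foc}) holds again. Here $t^*=0$, $\|\Delta\|=y$ and $\|\ell\Delta\|_n\le O_p(\sqrt K)y$. Lemmas \ref{l4} and \ref{l3}(ii) give
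\[
\tfrac12\lambda_{\min}y\le-\partial_\Delta L(\hat\xi)\le x\|\ell\Delta\|_n+O_p(\delta)y=O_p(\delta)y .
\]
Since $\lambda_{\min}/\delta\to\infty$, this forces $y=0$ with probability tending to one.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
Fix $t^*\in\mathbb R^{s-1+w}$, and let $\Delta$ be the sparse direction with relevant part $(t^*,-\bar A^\top t^*)$. Then $\|\Delta\|=O(1)$, $\|\ell\Delta\|_n=O_p(1)$, and
\[
\ell\Delta=t^{*\top}\tilde S+t^{*\top}(A-\bar A)(T)Z^* .
\]
With probability tending to one, the penalty is locally constant at $\hat\xi$ along $\pm\Delta$, so $\partial_{\pm\Delta}L(\hat\xi)\le0$. By Lemma \ref{l4}, (\ref{close}) and Lemma \ref{l3}(ii),
\[
\langle\ell(\hat\xi-\tilde\xi),\ell\Delta\rangle_n=t^{*\top}P_n\varepsilon\tilde S+o_p(n^{-1/2}).
\]
By Theorem \ref{th2} and (\ref{close}), $\hat\xi-\tilde\xi$ is sparse with probability tending to one and has norm $O_p(n^{-1/2})$. So (\ref{gram}), (\ref{orth}) and $\|A-\bar A\|_\infty\to0$ show that the left side equals $t^{*\top}\Sigma(\hat\eta^*-\eta_0^*)+o_p(n^{-1/2})$. Letting $t^*$ run through a basis,
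\[
\sqrt n(\hat\eta^*-\eta_0^*)=\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\tilde S_i+o_p(1).
\]
The right side converges in distribution to $N(0,\sigma^2\Sigma^{-1})$. The map $\eta^*\mapsto(\beta^*,\theta^*)$ has Jacobian $\widetilde J$ at $\eta_0^*$, and the delta method gives the result.
\end{proof}

\end{document}
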